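\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{\LARGE \bf The Worst-Case Battery Margin for Approximately Stable Device-to-device Multicast of Unsplit Files Is $\Theta(\log\log N)$ under Polynomial Path Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ cellular users who download files from a base station and multicast them to one another over device-to-device links. Each user has a budget for relaying energy, and a coalition may serve a file through several multicast groups. Cost shares are \emph{stable} if no coalition, working within its budgets, can serve itself for less than it is charged. We ask by what factor the budgets must be exceeded, in the plan that is actually run, for stable shares to cover a constant fraction of that plan's energy. We determine this \emph{margin} for users in a Euclidean space of fixed dimension with polynomial path loss and bounded fading. File sizes, budgets, device powers and cellular rates are arbitrary. If files may be split among relays (Model A), a constant margin suffices. If they may not (Model B), the worst-case margin is $\Theta(\log\log N)$. If the operator also contributes an $\varepsilon$ fraction of the non-cooperative energy, the worst-case margin over networks of all sizes is $\Theta(\log\log(1/\varepsilon))$. The shares and plans are found in expected polynomial time. The lower bounds hold for users on a line with files of equal size. Without the geometric assumption, a margin of $\Omega(\log N)$ can be necessary.
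\end{abstract}

\section{Introduction}
When nearby cellular users want the same file, one of them can fetch it from the base station (BS) and multicast it over device-to-device (D2D) links. This saves energy overall, but it drains the relay. The cost must therefore be shared so that no group of users prefers to leave.

Aditya, Shrivastava and Kasbekar~\cite{source} formulated this as a coalitional game with two relaying models. A file may be split among relays in Model A, and must be relayed whole in Model B. For Model A they showed that the core can be empty, and they proved stability for certain symmetric and clustered networks whose battery constraints do not bind. For Model B they showed that relay assignment is NP-complete and left the game unanalysed. Thus it has remained unclear how far cooperation can be sustained when users are placed arbitrarily and batteries are scarce.

An operator has two remedies for instability. It can pay part of the energy cost, and it can arrange for relays to exceed their budgets by some factor, which we call the \emph{margin}. We show that in Model B neither remedy suffices alone, and we find the margin that is needed when the users must bear a constant fraction of the cost. Deviating coalitions are always held to the original budgets.

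Our upper bounds concern \emph{geometric} networks, in which the users lie in $\mathbb{R}^d$ and the airtime of a link is, up to a constant factor, a doubling function of its length. This covers Shannon rates with any fixed path loss exponent. We also change one rule of~\cite{source}: a coalition may divide the users who want a file into several multicast groups. The results are as follows.
\begin{itemize}
\item In Model A, a constant margin suffices (Theorem~\ref{th:A}).
\item In Model B, a margin of $O(\log\log N)$ suffices. So does a margin of $O(\log\log(1/\varepsilon))$ if the operator adds an $\varepsilon$ fraction of the non-cooperative energy (Theorem~\ref{th:upper}).
\item Both bounds for Model B have the right order, already on a line (Theorem~\ref{th:lower}).
\end{itemize}
The lower bound also holds under the original rule of one group per file in each coalition. The upper bound holds under that rule when files have equal size and D2D reception energy is neglected (Corollary~\ref{cor:partition}).

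Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:shares} constructs the cost shares. Sections~\ref{sec:A} and~\ref{sec:B} treat Models A and B, and Section~\ref{sec:end} concludes.

\section{Related Work}
\label{sec:related}
The closest work is~\cite{source}. Sufficient conditions for a non-empty core in a multicast game with a single transmitter are given in~\cite{multicast}, and cost sharing for wireless multicast from a single source is studied in~\cite{bilo}. Stabilising a game by an outside payment is the subject of~\cite{bachrach}. We obtain shares from linear programming duality, following Owen~\cite{owen} and Goemans and Skutella~\cite{gs}.

The difficulty lies in rounding the linear program. If each file has one destination, the Shmoys--Tardos theorem~\cite{st} gives margin $2$. Constant factors are also known for data placement, where the storage used by a file does not depend on how far it is sent~\cite{brs}, and for covering by balls without budgets at the centres~\cite{cp}. In our problem many files compete for one battery, and the drain grows with the multicast range. Independent randomised rounding~\cite{rt} then loses a factor $O(\log N)$ in both energy and margin. We are not aware of a better previous bound.

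Our proofs borrow several ideas. The lower bound unfolds into a tree the harmonic strategy for the \emph{cup game} of Dietz and Sleator~\cite{ds}. Doubly logarithmic bounds are known for randomised cup games~\cite{bfk}, and a lower bound of this order is known for machine minimisation~\cite{cn}. In the cup game any cup can be emptied at any step. Here a relay may be unable to carry a given file, and its budget is shared among many ranges, so the upper bound needs a different argument. We combine filtering~\cite{lv}, the one-third shift of dyadic cubes (see~\cite{okikiolu}), the component analysis of Beck and Alon~\cite{beck,alon}, and pessimistic estimators~\cite{raghavan}. The new step is Lemma~\ref{lem:round}. One long-range multicast can affect arbitrarily many local decisions, so the dependency graph has unbounded degree. We make all decisions from long ranges to short ones, which lets us analyse one path of a forest at a time.

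\section{Network Model}
\label{sec:model}
Let $\cN=\{1,\ldots,N\}$ be the set of users. Some of them are \emph{destinations}, and destination $j$ requests one file $m(j)$. File $m$ has size $X_m>0$. User $i$ spends energy $\beta_i>0$ per bit downloaded from the BS. It has D2D transmit power $a_i\ge0$, D2D receive power $b_i\ge0$ and relaying budget $E_i$. For $i\ne j$, the \emph{airtime} $t_{ij}>0$ is the reciprocal of the D2D rate from $i$ to $j$. We put $t_{ii}=0$.

In a \emph{session} of Model B, a user $i$ downloads a file $m$ and delivers it to a non-empty group $G$ of destinations of $m$. As in~\cite{source}, the slowest link sets the rate, so the airtime of the session is $t=\max_{j\in G}t_{ij}$. The relay $i$ spends $X_m(\beta_i+a_it)$, and each $j\in G\setminus\{i\}$ spends $X_mb_jt$. The case $G=\{i\}$ is a direct download.

In Model A we identify a file with $[0,1)$. A session may carry a finite union of intervals of total length $\alpha$, and its energies are then multiplied by $\alpha$.

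A \emph{plan} for $S\subseteq\cN$ is a finite set of sessions among the users of $S$ that gives each destination in $S$ its whole file. Its \emph{energy} is the total spent by relays and receivers. It has \emph{margin} $\gamma$ if each user $i$ spends at most $\gamma E_i$ as a relay. The plans of~\cite{source} are those of margin $1$ in which every session for a file goes to all destinations of that file in $S$. Every partition of the users into such coalitions gives a plan for $\cN$ in our sense.

We assume that each destination can act alone, i.e., $E_j\ge\beta_jX_{m(j)}$. The \emph{non-cooperative energy} is
\[
C_0=\sum_{j\text{ a destination}}\beta_jX_{m(j)} .
\]

\begin{definition}
Let $\lambda\ge1$. A network is \emph{$(d,\lambda)$-geometric} if there are distinct positions $p_i\in\mathbb{R}^d$ and a non-decreasing function $\tau:(0,\infty)\to(0,\infty)$ such that
\begin{gather}
\tau(2r)\le\lambda\,\tau(r)\quad(r>0),\label{eq:doubling}\\
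\tau(|p_i-p_j|)\le t_{ij}\le\lambda\,\tau(|p_i-p_j|)\quad(i\ne j).\label{eq:fading}
\end{gather}
\end{definition}

By concavity of the logarithm, the Shannon law $\tau(r)=1/\log_2(1+sr^{-\nu})$ satisfies~\eqref{eq:doubling} with $\lambda=2^\nu$. Condition~\eqref{eq:fading} allows bounded fading. Our algorithms take the positions as part of the input.

\section{Stable Cost Shares}
\label{sec:shares}
\subsection{Mathematical Preliminaries}
Let $C(S)$ be the least energy of a plan for $S$ with margin $1$, in the model under discussion. File valuations add the same amount to both sides of every core constraint, so we work with costs only.

\begin{definition}
A vector $x\in\mathbb{R}^{\cN}$ of cost shares is \emph{stable} if $x(S):=\sum_{i\in S}x_i\le C(S)$ for all $S\subseteq\cN$. The \emph{core} consists of the stable vectors with $x(\cN)=C(\cN)$.
\end{definition}

The share $x_i$ is the net cost of user $i$ after payments, and it may be negative. The operator covers the difference between the energy of the plan and $x(\cN)$.

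Suppose that weights $\omega_S\ge0$ cover each destination exactly once and every other user at most once. A user who requests nothing has $x_i\le C(\{i\})=0$, so every stable $x$ satisfies
\begin{equation}
x(\cN)\le\sum_S\omega_SC(S).\label{eq:balanced}
\end{equation}

We use two standard bounds for a sum $Y$ of independent $[0,1]$-valued random variables with mean $\mu$:
\begin{equation}
\Pr[Y>s]\le e^{(e-1)\mu-s},\quad \Pr[Y<\mu/2]\le e^{-\mu/8}.\label{eq:tail}
\end{equation}
In a rooted forest, a \emph{root path} runs from a root to a leaf. A \emph{vertical path} is a contiguous piece of a root path.

\subsection{General Game}
The first example shows that no margin removes the need for a subsidy. The second shows what can happen without geometry.

\begin{example}
Three destinations of one unit-size file, each with $\beta_j=4$, sit at the corners of an equilateral triangle of side $2$. Three further users with $\beta_i=1$ sit at the midpoints of the sides. Let $a_i=1$, $b_i=0$ and $t_{ij}=|p_i-p_j|^2$, and let all budgets be large. A midpoint serves two corners with energy $2$, or all three with energy $4$. Hence every plan has energy at least $4$. Giving weight $1/2$ to each midpoint together with its two corners in~\eqref{eq:balanced} yields $x(\cN)\le3$.
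\end{example}

\begin{example}
\label{ex:general}
Take $M$ unit-size files, and $2M$ relays that request nothing and have $\beta_i=1$ and $E_i=2$. Let $a_i=1$ and $b_i=0$ for all users. For each file and each set of $M$ relays, add a destination at airtime $1$ from those relays. All other airtimes equal a large number $B$, and destinations have $\beta_j=E_j=B$.

Give weight $1/M$ to each coalition formed by a relay and the destinations of one file at airtime $1$ from it. Then~\eqref{eq:balanced} gives $x(\cN)\le4M$. A plan of energy below $B$ must send each bit of each file from at least $M+1$ relays, so its margin is at least $(M+1)/2$. Since $N\le2M+M4^M$ and $B$ is arbitrary, covering any fixed fraction of the energy needs margin $\Omega(\log N)$ in either model.
\end{example}

\subsection{Shares from a Linear Program}
An \emph{option} is a triple $\sigma=(i,m,t)$ such that $t=t_{ij}$ for some destination $j$ of $m$. There are at most $N^2$ options. We write $i_\sigma,m_\sigma,t_\sigma$ for the three entries and put
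\[
D_\sigma=\{j:m(j)=m,\ t_{ij}\le t\},\quad f_\sigma=X_m(\beta_i+a_it).
\]
For $j\in D_\sigma$ let $g_{j\sigma}=X_mb_jt$ if $j\ne i$, and $g_{j\sigma}=0$ if $j=i$. \emph{In Model B we discard the options with $f_\sigma>E_{i_\sigma}$.} Consider the following program in non-negative variables $y_\sigma$ and $z_{j\sigma}$, $j\in D_\sigma$:
\begin{align*}
Z=\min\ &\sum_\sigma f_\sigma y_\sigma+\sum_{j,\sigma}g_{j\sigma}z_{j\sigma}\\
\text{subject to }&\sum_\sigma z_{j\sigma}\ge1\quad\text{for each destination }j,\\
&z_{j\sigma}\le y_\sigma\quad\text{for each }\sigma\text{ and }j\in D_\sigma,\\
&\sum_{\sigma:i_\sigma=i}f_\sigma y_\sigma\le E_i\quad\text{for each user }i.
\end{align*}
It is feasible, because direct downloads are.

\begin{lemma}
\label{lem:shares}
In either model, a stable $x$ with $x(\cN)=Z$ can be computed in polynomial time.
\end{lemma}
\begin{IEEEproof}
Duality gives $u,\pi\ge0$ with $\sum_ju_j-\sum_i\pi_iE_i=Z$ and
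\[
\sum_{j\in D_\sigma}\max\{u_j-g_{j\sigma},0\}\le(1+\pi_{i_\sigma})f_\sigma
\]
for all $\sigma$. Set $u_i=0$ if $i$ is not a destination, and let $x_i=u_i-\pi_iE_i$.

Take a plan for $S$ with margin $1$. A session with group $G$ and fraction $\alpha$ corresponds to an option $\sigma$ with $G\subseteq D_\sigma$. In Model B we have $\alpha=1$, so this option was not discarded. Therefore
\[
\alpha\sum_{j\in G}u_j\le\alpha\Big(f_\sigma+\sum_{j\in G}g_{j\sigma}\Big)+\pi_{i_\sigma}\alpha f_\sigma .
\]
Sum over the sessions. The left side is at least $\sum_{j\in S}u_j$. The right side is at most the energy of the plan plus $\sum_{i\in S}\pi_iE_i$. Hence $x(S)\le C(S)$.
\end{IEEEproof}

Fix an optimal solution with $\sum_\sigma z_{j\sigma}=1$ and $y_\sigma\le1$; one is obtained from any optimum by lowering variables. Put
\[
F=\sum_\sigma f_\sigma y_\sigma,\qquad T_j=\sum_{\sigma:i_\sigma\ne j}t_\sigma z_{j\sigma}.
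\]
Call destination $j$ \emph{direct} if $\sum_{\sigma:i_\sigma=j}z_{j\sigma}\ge1/3$. Each option in this sum has $f_\sigma\ge\beta_jX_{m(j)}$. We therefore have
\begin{equation}
\sum_{j\text{ direct}}\beta_jX_{m(j)}\le3F,\quad \sum_jX_{m(j)}b_jT_j=Z-F.\label{eq:account}
\end{equation}
In all plans below, the direct destinations download their own files.

\subsection{Geometric Networks}
For a $(d,\lambda)$-geometric network let
\[
q=2^d,\qquad \Lambda=\lambda^{1+\lceil\log_2(12\sqrt d)\rceil}.
\]

\begin{lemma}
\label{lem:forest}
The options with $t_\sigma>0$ can be partitioned into $q$ rooted forests, and each can be given a cube $Q_\sigma$, with the following properties. Here a \emph{session of $\sigma$} is a session with relay $i_\sigma$ and file $m_\sigma$ whose group lies in $Q_\sigma$.
\begin{enumerate}
\item Every session of $\sigma$ has airtime at most $\Lambda t_\sigma$.
\item In each forest, the options of any one relay lie on a common root path.
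\item Each non-direct destination $j$ has a vertical path $\Pi_j$ on which the options for $m(j)$ have total $y$-value at least $1/(3q)$. For every $\sigma\in\Pi_j$ we have $p_j\in Q_\sigma$, and every session of $\sigma$ has airtime at most $3\Lambda T_j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $v\in\{0,1/3\}^d$ consider the system of cubes
\[
2^k\big([0,1)^d+n+(-1)^kv\big),\qquad k\in\mathbb{Z},\ n\in\mathbb{Z}^d.
\]
Since $3v\in\mathbb{Z}^d$, each grid of a system refines the next larger one. Thus two cubes of one system are nested or disjoint. In each coordinate, the grid points of side $2^k$ for the two shifts are at least $2^k/3$ apart. Hence a closed ball of radius less than $2^k/6$ lies in a cube of side $2^k$ of one of the $q$ systems.

Let $r_\sigma>0$ be the largest distance from $i_\sigma$ to a user of $D_\sigma$. Choose a system, and a cube $Q_\sigma$ in it of side at most $12r_\sigma$, containing the ball of radius $r_\sigma$ around $p_{i_\sigma}$. By~\eqref{eq:doubling} and~\eqref{eq:fading}, a session of $\sigma$ has airtime at most
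\begin{equation}
\lambda\,\tau(\operatorname{diam}Q_\sigma)\le\Lambda\,\tau(r_\sigma)\le\Lambda t_\sigma.\label{eq:airtime}
\end{equation}
This proves 1).

Within a system, make $\sigma$ an ancestor of $\sigma'$ if $Q_\sigma\supsetneq Q_{\sigma'}$, and order options with the same cube arbitrarily. This defines a forest. The options whose cubes contain a given point lie on one root path, which proves 2).

Let $j$ be non-direct. The options with $i_\sigma\ne j$ carry more than $2/3$ of its $z$-value. By Markov's inequality, those with $t_\sigma\le3T_j$ carry at least $1/3$. So one forest contains a set of such options, all with $j\in D_\sigma$, of total $y$-value at least $1/(3q)$. Let $Q$ be the largest of their cubes. Let $\Pi_j$ consist of all options of that forest with $p_j\in Q_\sigma\subseteq Q$. This is a vertical path. By~\eqref{eq:airtime}, its sessions have airtime at most $\lambda\tau(\operatorname{diam}Q)\le3\Lambda T_j$.
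\end{IEEEproof}

\section{Battery Margin Under Model A}
\label{sec:A}
When files can be split, the fractional solution can be used almost as it stands.

\begin{theorem}
\label{th:A}
In Model A, every $(d,\lambda)$-geometric network has a stable $x$ and a plan for $\cN$ with margin $1+3q\Lambda$ and energy at most $(3+3q\Lambda)\,x(\cN)$. Both can be computed in polynomial time.
\end{theorem}
\begin{IEEEproof}
Take $x$ from Lemma~\ref{lem:shares}. For each option in the forests let $\alpha_\sigma=\min\{1,3qy_\sigma\}$. Let $s_\sigma$ be the sum of $\alpha$ over the proper ancestors of $\sigma$ with the same file. Option $\sigma$ runs one session, which carries the part $[s_\sigma,s_\sigma+\alpha_\sigma)$ of its file, taken modulo $1$.

The options for $m(j)$ on $\Pi_j$ carry consecutive arcs of total length at least $1$. Destination $j$ joins them in order until their total length first reaches $1$. It thus obtains its whole file and receives fewer than $2X_{m(j)}$ bits. Sessions that nobody joins are cancelled.

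User $i$ spends at most $3q\Lambda E_i$ on these sessions and at most $E_i$ on a direct download. By~\eqref{eq:account}, the energy is at most $3F+3q\Lambda F+6\Lambda(Z-F)\le(3+3q\Lambda)Z$.
\end{IEEEproof}

\section{Battery Margin Under Model B}
\label{sec:B}
\subsection{A Doubly Logarithmic Margin Is Sufficient}
The following is our main theorem.

\begin{theorem}
\label{th:upper}
For all $d$ and $\lambda$ there is a constant $K$ with the following property. In Model B, every $(d,\lambda)$-geometric network has a stable $x$ such that:
\begin{enumerate}
\item some plan for $\cN$ has margin $K\ln\ln(16N)$ and energy at most $Kx(\cN)$;
\item for each $\varepsilon\in(0,1/16]$, some plan for $\cN$ has margin $K\ln\ln(1/\varepsilon)$ and energy at most $Kx(\cN)+\varepsilon C_0$.
\end{enumerate}
The shares and plans can be computed in expected polynomial time.
\end{theorem}

Since $x(\cN)\le C(\cN)$, the plan in 1) also uses at most $K$ times the least energy attainable within the original budgets.

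The theorem rests on the next lemma. In its application, tokens are sampled copies of options, colours are files and owners are relays.

\begin{lemma}
\label{lem:round}
Let $L\ge100$ be an integer. Consider a finite rooted forest whose nodes, called tokens, each have a colour, an owner and a weight in $[0,1]$. Suppose that the tokens of each owner lie on a common root path and have total weight at most $L$. A random set $O$ of tokens can be drawn in polynomial time such that:
\begin{enumerate}
\item each owner always has weight at most $60\ln L$ in $O$;
\item each token belongs to $O$ with probability at most $1/L$;
\item if a vertical path has at least $8L$ tokens of a given colour, then $O$ misses all of them with probability at most $e^{-L/2}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: blocks.} Call a token \emph{light} if its weight is at most $1/L$, and \emph{heavy} otherwise. Two tokens have the same \emph{type} if they have the same colour and are both light or both heavy. The \emph{position} of a token is the number of its proper ancestors of the same type, modulo $2L$. Its \emph{head} is the nearest token at or above it with the same type and position $0$. A \emph{block} is the set of all tokens with a given head.

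A block may branch, but on any root path it has at most one token in each position. A \emph{full chain} is a set of $2L$ tokens of one block on one root path. A vertical path with $8L$ tokens of a colour has at least $4L$ of one type, and so it contains a full chain of that colour.

\emph{Step 2: random selection.} Each block independently draws a uniform number from $\{0,\ldots,L-1\}$ and \emph{proposes} all its tokens in that position. Every proposed light token is selected. A proposed heavy token is \emph{rejected} if the proposed heavy tokens of its owner, at or above it, have total weight more than $26\ln L$. Otherwise it is selected.

A token is \emph{live} if its position is at least $L$ and the proposed token above it in its block was rejected. All live tokens are heavy.

\emph{Step 3: deterministic repair.} Let $p=\lceil10\ln L\rceil/L$. Then $p<1$ and $10\ln L\le pL\le11\ln L$. We descend each tree, carrying a number $\varphi$ for each block and a number $\psi$ for each owner. All these numbers start at $1$, and each child inherits a copy of the numbers left by its parent.

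At a live token of weight $w$, only the numbers of its block and its owner change. They become
\begin{align*}
&\Big(0,\ \frac{(1+w)\psi}{1+pw}\Big)&&\text{if the token is selected},\\
&\Big(\frac{\varphi}{1-p},\ \frac{\psi}{1+pw}\Big)&&\text{if it is not}.
\end{align*}
The average of these two pairs with weights $p$ and $1-p$ is $(\varphi,\psi)$. So one of the choices does not increase $\varphi+\psi$, and we make that choice, with a fixed rule for ties.

Finally, call an owner \emph{overloaded} if its selected tokens weigh more than $60\ln L$. Let $O$ consist of the selected tokens whose owners are not overloaded. Property 1) holds by construction.

\emph{Step 4: components on one path.} Fix a root path $P$. Let $H$ be the bipartite multigraph on blocks and owners with one edge for each heavy token on $P$. This graph is not random. A block has degree at most $2L$ and an owner has degree at most $\Delta:=L^2$, so all degrees are at most $\Delta$. Distances below are measured in $H$.

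Call an owner \emph{bad} if its proposed heavy tokens on $P$ weigh more than $26\ln L$. Each block proposes at most one token on $P$. This weight is thus a sum of independent $[0,1]$-valued variables, and its mean is at most $1$. By~\eqref{eq:tail},
\begin{equation}
\Pr[\text{a given owner is bad}]\le e^{e-1}L^{-26}\le L^{-25}.\label{eq:bad}
\end{equation}
These events are mutually independent for owners at pairwise distance more than $2$, since such owners share no block.

The owner of a rejected token on $P$ is bad. Hence a token on $P$ can be live only if one of the $L$ tokens above it in positions $0,\ldots,L-1$ of its block has a bad owner. This has probability at most $L^{-24}$. A token in a position below $L$ is selected only if it is proposed, and any other token only if it is live. This proves 2).

A \emph{live component} is a connected component of the spanning subgraph of $H$ whose edges are the live tokens on $P$. We claim that for each fixed vertex $v$,
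\begin{equation}
\Pr[\text{$v$'s live component has over $L^9$ vertices}]\le L^{-L}.\label{eq:component}
\end{equation}

Suppose the component is that large. It then contains more than $L^9/(2L+1)\ge L\Delta^3$ blocks. Map each of them to the owner of its rejected token on $P$, which is bad and adjacent to it in $H$. The image $W$ has more than $L\Delta^2$ elements. It is connected by steps of distance at most $4$, and it contains an owner within distance $2$ of $v$.

Start a set $W'$ with that owner. While $|W'|<L$, fewer than $L\Delta^2$ owners are within distance $2$ of $W'$, so some owner of $W$ is not. By the connectivity of $W$, such an owner can be found within distance $6$ of $W'$, and we add it to $W'$. We end with $L$ bad owners at pairwise distance more than $2$, connected by steps of distance at most $6$.

Any such set of owners is traced by a walk around a spanning tree. The walk has at most $\Delta^2$ possible starting points and takes $2(L-1)$ steps, each with at most $\Delta^6$ choices. So there are at most $\Delta^{12L}=L^{24L}$ candidate sets. By~\eqref{eq:bad} and independence, each consists of bad owners with probability at most $L^{-25L}$. This proves~\eqref{eq:component}.

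\emph{Step 5: the repair succeeds.} Each update along $P$ changes two numbers in one live component and does not increase their sum. All numbers are non-negative and start at $1$. So at the end of $P$, the number of a vertex is at most the size of its live component.

First fix an owner, and let $P$ contain all its tokens. Its heavy tokens selected in Step 2 weigh at most $26\ln L$. Its selected light tokens weigh at most $3$, except with probability $e^{-L}$; this is~\eqref{eq:tail} applied to $L$ times their weight. Let $\ell$ be the weight of its tokens selected in Step 3. Since $1+w\ge2^w$ on $[0,1]$, its final number is at least $2^\ell e^{-pL}\ge2^\ell L^{-11}$. If its live component has at most $L^9$ vertices, then $\ell\le20\log_2L\le29\ln L$. As $3+55\ln L\le60\ln L$, the owner is overloaded with probability at most $e^{-L}+L^{-L}$.

Now fix a full chain, and let $P$ contain it. Suppose none of its tokens is selected. Then its proposed token was rejected, so its last $L$ tokens are live, and none of those was selected either. The final number of its block is then $(1-p)^{-L}\ge L^{10}$. By~\eqref{eq:component}, this has probability at most $L^{-L}$. The chain has at most $2L$ owners, so it misses $O$ with probability at most
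\[
L^{-L}+2L(e^{-L}+L^{-L})\le e^{-L/2}.
\]
Together with Step 1, this proves 3).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
Take $x$ from Lemma~\ref{lem:shares}. Given $\varepsilon$, put
\[
L=\max\{100,\lceil3\ln(2/\varepsilon)\rceil\},\qquad J=48qL.
\]

\emph{The plan.} For each option $\sigma$ in the forests of Lemma~\ref{lem:forest}, make $J$ independent trials. Each trial creates, with probability $y_\sigma$, a token with colour $m_\sigma$ and owner $i_\sigma$. If the sum of $f_\sigma/E_i$ over the tokens of user $i$ exceeds $3J$, delete all its tokens.

Replace each option by a path formed by its remaining tokens, bypassing options that have none. Give each token the weight $f_\sigma/(144qE_{i_\sigma})$. These weights are at most $1$, because $f_\sigma\le E_{i_\sigma}$ in Model B. Each owner has total weight at most $3J/(144q)=L$. So Lemma~\ref{lem:round} applies to each of the $q$ forests.

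An option is \emph{open} if one of its tokens belongs to the resulting set $O$. A non-direct destination $j$ joins one open option for $m(j)$ on $\Pi_j$. If there is none, $j$ \emph{fails} and downloads its file itself. Each open option runs one session for the destinations that joined it, if there are any.

\emph{Margin.} A session of $\sigma$ costs its relay at most $\Lambda f_\sigma$. By Lemma~\ref{lem:round}, the plan therefore always has margin
\[
1+q\cdot\Lambda\cdot144q\cdot60\ln L=O(\ln\ln(1/\varepsilon)),
\]
where the first term accounts for a direct download.

\emph{Failure probability.} Fix a non-direct destination $j$. Choose an inclusion-minimal set of options for $m(j)$ on $\Pi_j$ with total $y$-value at least $1/(3q)$. This total is at most $2$, so the expected number of tokens these options create lies between $16L$ and $2J$. By~\eqref{eq:tail}, they create fewer than $8L$ tokens with probability at most $e^{-2L}$.

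The sum used in the deletion rule has mean at most $J$, by the budget constraint of the linear program. Given that a particular trial creates a token, that token is thus deleted with probability at most $e^{(e-1)J-(3J-1)}\le e^{-J}$. By Lemma~\ref{lem:round}, destination $j$ fails with probability at most
\[
e^{-2L}+2Je^{-J}+e^{-L/2}\le e^{-L/3}\le\varepsilon/2.
\]

\emph{Energy.} Option $\sigma$ is open with probability at most $Jy_\sigma/L=48qy_\sigma$. Let $Y$ be the energy of the plan without the downloads of failed destinations. By~\eqref{eq:account} and Lemma~\ref{lem:forest},
\[
\mathbb{E}[Y]\le3F+48q\Lambda F+3\Lambda(Z-F)\le K_1Z,
\]
where $K_1=3+48q\Lambda$. The failed destinations add at most $\varepsilon C_0/2$ in expectation. So with probability at least $1/2$, the energy is at most $2K_1Z+\varepsilon C_0$. Since $Z=x(\cN)$, this proves 2).

For 1), take $\varepsilon=1/(16N)$. With probability at least $1/2-1/32$, no destination fails and $Y\le2K_1Z$.

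In both cases the energy bound can be checked, so we repeat the construction until it holds. The expected number of repetitions is constant.
\end{IEEEproof}

\subsection{A Doubly Logarithmic Margin Is Necessary}
\begin{theorem}
\label{th:lower}
Let $\tau$ be positive, non-decreasing and unbounded, and let it satisfy~\eqref{eq:doubling}. For every integer $c\ge1$ there is an integer $N$ with
\[
\ln\ln N\le c+O(\log(c+1))
\]
such that the following holds. For every $K>0$ there is a network of $N$ users on a line, with unit-size files and $t_{ij}=\tau(|p_i-p_j|)$, in which every Model B plan for $\cN$ with margin $c$ has energy greater than
\[
Kx(\cN)+\frac{C_0}{2N}
\]
for every stable $x$. The receive powers may be arbitrary. It suffices that $x$ be stable against coalitions that use a single session or request nothing.
\end{theorem}
\begin{IEEEproof}
\emph{The tree.} Let $h=\lceil e^{c+1}\rceil$, so that $\sum_{k=2}^h1/k\ge c$. There are $M=ch$ files. We build a tree in which a node $v$ at level $k\in\{1,\ldots,h\}$ carries a set $A_v$ of $ck$ files. The root is at level $h$ and carries all files. A node $v$ at level $k\ge2$ has one child for each way of deleting $c$ files from $A_v$.

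Each internal node holds one relay, which requests nothing and has $\beta_v=1$. Each leaf $v$ holds $c$ destinations, one for each file of $A_v$. They have $\beta_j=E_j=B$, where $B$ is chosen last. All transmit powers equal $1$. There are at most $M!$ leaves, so $N\le(c+h)M!\le M^{M+2}$. This gives the bound on $\ln\ln N$.

\emph{Positions and budgets.} A relay spends $\eta(r)=1+\tau(r)$ on a session of range $r$. We place the users from the leaves upwards. The destinations of a leaf occupy distinct points of a unit interval.

At an internal node $v$, arrange the subtrees of its children side by side. Separate them by gaps of a length $g$ such that $\eta(g)>cE_u$ for all relays $u$ in these subtrees. This is possible because $\tau$ is unbounded. Let the subtrees together lie in an interval of length $s>0$. There is an $R>0$ with
\[
\eta(R+s)<(1+1/c)\,\eta(R),
\]
since otherwise $\eta$ would grow exponentially, contrary to~\eqref{eq:doubling}. Place the relay of $v$ at distance $R$ to the left of the interval, and set $E_v=\eta(R+s)$.

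Within its budget, this relay can send one file to all destinations below $v$ that request it. With margin $c$, it cannot reach any destination outside its subtree, because of the gaps inserted at its ancestors. Each of its sessions costs at least $\eta(R)>cE_v/(c+1)$, so it can run at most $c$ sessions.

\emph{Stable shares are small.} For an internal node $v$ at level $k$ and a file $m\in A_v$, let $S_{v,m}$ consist of the relay of $v$ and the destinations of $m$ below $v$. One session serves this coalition, at an energy that does not depend on $B$. Give it weight $\theta/(ck)$, where
\[
\theta=c\Big/\sum_{l=2}^h\frac1l\le1.
\]
Each relay is covered with total weight $\theta$. The file of a destination belongs to $A_v$ for every ancestor $v$ of its leaf, so each destination is covered with total weight exactly $1$. By~\eqref{eq:balanced}, $x(\cN)\le A$ for a number $A>0$ that does not depend on $B$.

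\emph{Every plan is expensive.} Take a plan with margin $c$ and walk down from the root. The relay of the current node $v$ sends at most $c$ files. Move to a child whose set contains none of them. At the leaf that we reach, no requested file is sent by the relay of any ancestor, and no other relay is within range. Hence some destination downloads a file from the BS, and the energy is at least $B$.

Finally, $C_0\le NB$, so any $B>2KA$ proves the theorem.
\end{IEEEproof}

We can pad this network with users who request nothing and have no budget. Thus, whatever constant multiplies $x(\cN)$, the two margins in Theorem~\ref{th:upper} cannot be reduced below $(1-o(1))\ln\ln N$ and $(1-o(1))\ln\ln(1/\varepsilon)$, respectively.

\subsection{Partitions into Coalitions}
We now return to the rule of~\cite{source}. The users are partitioned into coalitions, and a coalition sends each requested file in a single session. Theorem~\ref{th:lower} applies unchanged, since such partitions are plans and its proof uses only coalitions that obey this rule. The upper bound transfers in the following case.

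\begin{corollary}
\label{cor:partition}
Suppose that all files have the same size and that $b_j=0$ for all $j$. Then Theorem~\ref{th:upper} holds, with $2K$ in place of $K$, for partitions into coalitions that send each requested file in a single session.
\end{corollary}
\begin{IEEEproof}
Restricting the plans of a coalition cannot lower its cost, so $x$ remains stable. Take a plan from Theorem~\ref{th:upper}, in which each destination belongs to one session. Call a user \emph{active} if it runs a session. Each active user $i$ forms a coalition with the inactive destinations that it serves. The remaining users request nothing and stay alone.

User $i$ sends each file requested in its coalition once. This costs it no more than its most expensive earlier session for that file. The only possible exception is a new direct download of its own file, which costs no more than any of its earlier sessions, because the sizes are equal. So the relay energy of each user at most doubles, and there is no reception energy.
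\end{IEEEproof}

\section{Conclusions}
\label{sec:end}
We determined the order of the worst-case battery margin at which stable shares cover a constant fraction of the energy in geometric D2D networks. It is constant when files may be split, and $\Theta(\log\log N)$ when they may not. Example~\ref{ex:general} shows that arbitrary channels can require an exponentially larger margin.

The constants in our upper bounds are large, and we have not tried to optimise them. We have also not settled whether Corollary~\ref{cor:partition} extends to positive reception energy. In that case, merging two sessions of a relay makes its nearby receivers listen at the rate of its distant ones.

\end{document}
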